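# Latent Class Approximation of Low-Rank Multiway Contingency Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of product multinomial distributions can represent any contingency table, but their usefulness depends on how many classes they need. For a $p$-way table of rank $r$, a covering argument gives $\exp\{O(r)\}$ classes at any fixed $L_1$ accuracy. We prove that $\exp\{O(r^{1-1/p}\log^5 r)\}$ classes suffice, whatever the numbers of categories, and that the classes can be given disjoint supports. The same bound holds for a family of log-linear models with low-rank interaction. The exponent $1-1/p$ is optimal for every $p$: among models with disjoint classes for tables of low rank, and among all latent class models for the log-linear tables. It also determines the worst-case sample size required by the Dirichlet process mixture of product multinomials on these log-linear tables, which is $d\exp(r^{1-1/p+o(1)})$ with $d$ categories per variable. As an application, we find the optimal exponent for the size of a block of zeros in a sparse nonnegative integer tensor of low rank.

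**Keywords**

Dirichlet process; Latent class; Log-linear model; Metric entropy; Nonnegative rank; Posterior concentration; Tensor decomposition

## 1. INTRODUCTION

We wish to relate two measures of the complexity of a multivariate categorical distribution: the rank of its probability tensor, and the number of latent classes needed to describe it. The question arises from Dunson and Xing (2009), who introduced the Dirichlet process mixture of product multinomials as a prior that has full support while favoring few classes. Their Corollary 1 states that a decomposition of a probability tensor into $k$ real terms of rank one can be rewritten as a model with $k$ latent classes. Some finite number of classes always suffices, which is all that full support requires. The value of $k$ is not preserved, however, because singular vectors cannot in general be chosen nonnegative. The number of classes can exceed the rank (Cohen and Rothblum 1993), and is unbounded even for matrices of rank three (Beasley and Laffey 2009). Since inference requires only an approximation, it remains to ask what low rank implies when a small $L_1$ error is allowed.

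Later statistical work has started from more restrictive assumptions. Bhattacharya and Dunson (2012) used Tucker decompositions whose factors are already nonnegative. Johndrow, Bhattacharya, and Dunson (2017) bounded the number of classes through the sparsity of a log-linear model. For a table known only to have rank $r$, one can group similar slices and obtain $\exp\{O(r)\}$ classes. We are not aware of an earlier bound with exponent sublinear in $r$ for general tables of three or more variables.

The closest results come from communication complexity. Lovett (2016) showed that a binary matrix of rank $r$ has a constant submatrix of relative size $\exp\{-O(\sqrt r\log r)\}$, and Sudakov and Tomon (2023) removed the logarithm. Hunter et al. (2024) extended this to nonnegative integer matrices with bounded mean. These results concern two variables and discrete entries. For $p$ variables, Dershowitz, Oshman, and Roth (2021), extending Babai, Frankl, and Simon (1986), showed that deciding whether $p$ independent random subsets of an $r$-element set have a common element takes about $r^{1-1/p}$ bits of communication. Their theorem concerns one tensor, whose factors are zeros and ones.

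We show that the exponent of that example is an upper bound for every nonnegative tensor of rank $r$. The entries may be arbitrary nonnegative numbers, and the factors may have any signs and any conditioning. The main tool is a tradeoff for a single variable. Up to logarithmic factors in the exponents, its distribution can be split into $\exp(r/\kappa)$ pieces, on each of which the nonnegative functions of a given $r$-dimensional space have only $\exp(\kappa)$ essentially different shapes.

Section 2 states the approximation theorem and the matching lower bounds. Section 3 gives the consequences for posterior concentration. Section 4 applies the theorem to blocks of zeros, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2. LATENT CLASS STRUCTURE OF LOW-RANK TABLES

### 2.1 Tables of Low Rank

Let $x=(x_1,\ldots,x_p)$ take values in a finite set $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_p$. A *table* is a probability distribution $\pi$ on $\mathcal X$. A latent class model with $k$ classes is a table of the form

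$$
\sum_{h=1}^k\nu_h\,\psi_h^{(1)}\otimes\cdots\otimes\psi_h^{(p)}, \tag{1}
$$

where $\nu$ and the $\psi_h^{(j)}$ are probability vectors. Let $k(\pi,\varepsilon)$ be the least $k$ for which such a model is within $\varepsilon$ of $\pi$ in $L_1$.

A *box* is a product $B_1\times\cdots\times B_p$ with $B_j\subset\mathcal X_j$. Let $k_\square(\pi,\varepsilon)$ be the least number of boxes in a partition of $\mathcal X$ such that some table within $\varepsilon$ of $\pi$ is an outer product of nonnegative vectors on each box. Such a table has the form (1) with disjoint classes, so $k\le k_\square$.

A *fiber* of an array in direction $j$ is the function of $x_j$ obtained by fixing the other variables. The array has *mode rank* at most $r$ if, for every $j$, these fibers span a space of dimension at most $r$. A sum of $r$ real outer products has mode rank at most $r$, as does any Tucker decomposition with an $r\times\cdots\times r$ core. Throughout, $p\ge2$, $r\ge2$ and $0<\varepsilon\le1/2$.

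**Theorem 1**—There is an absolute constant $C$ such that every $p$-way table $\pi$ of mode rank at most $r$ satisfies

$$
\log k(\pi,\varepsilon)\le\log k_\square(\pi,\varepsilon)\le Cp^6\varepsilon^{-2}\,r^{1-1/p}\log^5(pr/\varepsilon).
$$

The exponent arises as follows. We split each of the first $p-1$ variables into about $\exp(r/\kappa)$ pieces. On a piece, a nonnegative fiber is nearly determined by its values at about $\kappa$ sampled categories. This property passes to products, so a slice $\pi(\cdot,x_p)$ is nearly determined by a grid of $\kappa^{p-1}$ values. Grouping the categories of $x_p$ by these values separates that variable from the rest. The logarithm of the number of boxes is about $r/\kappa+\kappa^{p-1}$, and we take $\kappa$ near $r^{1/p}$.

### 2.2 Low Rank on a Transformed Scale

Because Theorem 1 produces a partition, its conclusion survives a nonlinear link. For $b\ge1$, let $\mathcal G(r,b)$ contain the tables

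$$
\pi(x)=\frac{g\{f(x)\}\,\mu(x)}{E_\mu g(f)}, \tag{2}
$$

where

- **i.** $\mu$ is a product distribution;
- **ii.** $f$ is nonnegative, has mode rank at most $r$, and satisfies $E_\mu f\le b$;
- **iii.** $g:[0,\infty)\to[0,1]$ is 1-Lipschitz and satisfies $E_\mu g(f)\ge1/b$.

The link $g(t)=e^{-t}$ gives multiway versions of the association models of Goodman (1985). Write $\mathrm{KL}$ for Kullback–Leibler divergence. If the interaction $\log(\pi/\mu)$ has mode rank below $r$, $\pi\le b\mu$, and $\mathrm{KL}(\mu\|\pi)\le b-\log b$, then taking $f=\log(b\mu/\pi)$ shows that $\pi\in\mathcal G(r,b)$. The link $g(t)=(1-t)_+$, with $f$ counting how many of $r$ forbidden boxes contain $x$, gives tables with structural zeros like those studied by Manrique-Vallier and Reiter (2014).

**Corollary 1**—Every $\pi\in\mathcal G(r,b)$ satisfies

$$
\log k_\square(\pi,\varepsilon)\le C_{p,b}\,\varepsilon^{-2}r^{1-1/p}\log^5(r/\varepsilon).
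$$

### 2.3 Optimality of the Exponent

We use a variant of the set intersection example. For an integer $m\ge2$, put $r=m^p$ and $\ell=m^{p-1}=r^{1-1/p}$. Let each $x_j$ be a sequence of length $\ell$ over an alphabet of size $m$, and count the conserved positions:

$$
f(x)=\sum_{i=1}^{\ell}\sum_{c=1}^m\prod_{j=1}^p1(x_{ji}=c). \tag{3}
$$

This array has rank at most $r$, and has mean one under the uniform distribution. Repeating every category equally often makes the number $d$ of categories any multiple of $m^\ell$.

**Theorem 2**—For every $p$ there are $\varepsilon_p,c_p>0$ such that the following hold for all large $m$ and all such $d$.

- **i.** The tables $\pi\propto e^{-f}$ and $\pi\propto1(f=0)$ belong to $\mathcal G(r,3)$ and satisfy $\log k(\pi,\varepsilon_p)\ge c_pr^{1-1/p}$.
- **ii.** The table $\pi\propto f$ has rank at most $r$ and satisfies $\log k_\square(\pi,\varepsilon_p)\ge c_pr^{1-1/p}$.
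- **iii.** The table $\pi\propto(2-f)^2$ has rank at most $(r+1)^2$ and satisfies $\log k(\pi,\varepsilon_p)\ge c_pr^{1-1/p}$.

Consequently, for fixed $p$, $b\ge3$ and $\varepsilon\le\varepsilon_p$, both

$$
\sup_{\pi\in\mathcal G(r,b)}\log k(\pi,\varepsilon)
\qquad\text{and}\qquad
\sup_{\pi\text{ of mode rank}\,\le r}\log k_\square(\pi,\varepsilon)
$$

have order $r^{1-1/p}$, up to a factor $\log^5r$. Part (iii) shows that the number of classes is not bounded by any polynomial in the rank of the table, even approximately.

## 3. POSTERIOR CONCENTRATION

Suppose that each variable has $d$ categories. The default prior of Dunson and Xing (2009) takes $k=\infty$ in (1), draws the $\psi_h^{(j)}$ independently and uniformly from the simplex, and sets

$$
\nu_h=V_h\prod_{l<h}(1-V_l),\qquad V_h\sim\text{beta}(1,\alpha)\text{ independently}.
$$

The precision $\alpha$ may be fixed or have a fixed gamma prior, and the constants below may depend on this choice. Let $\mathbf X$ be a sample of size $n$ from a table $\pi^0$.

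**Theorem 3**—Fix $p$ and $b$.

- **i.** For every $\varepsilon$ there is a constant $C$ with the following property. If $\pi^0$ has mode rank at most $r$ or belongs to $\mathcal G(r,b)$, and $n\ge d\exp(Cr^{1-1/p}\log^7r)$, then
$$
E\Pr(\|\pi-\pi^0\|_1>\varepsilon\mid\mathbf X)\le\varepsilon .
$$
- **ii.** There are $\varepsilon,c>0$ with the following property. If $\pi^0\propto e^{-f}$ with $f$ as in (3), $m$ is large, and $n\le d\exp(cr^{1-1/p})$, then
$$
E\Pr(\|\pi-\pi^0\|_1\le\varepsilon\mid\mathbf X)\le e^{-d}.
$$

Thus the posterior learns every table of fixed rank from a sample linear in $d$, although the table has $d^p$ cells and the prior does not involve the rank. Over $\mathcal G(r,b)$ with $b\ge3$, the worst-case ratio $n/d$ at small fixed error is $\exp(r^{1-1/p+o(1)})$.

This is a substantial cost. For a given link, the model (2) has only $O(pdr+r^p)$ parameters. For two-way tables of rank $r$, Jain and Orlitsky (2020) give a spectral estimator that needs $O(dr\log^2r)$ observations at fixed accuracy.

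## 4. APPLICATION TO BLOCKS OF ZEROS

Although Theorem 1 is approximate, it has an exact consequence for arrays of counts. The following result carries the zero-submatrix bound of Hunter et al. (2024), at constant density and up to logarithms, to every order $p$.

**Corollary 2**—Let $f$ be a $p$-way array of nonnegative integers with mode rank at most $r$. Suppose that its average entry is at most one and that at least a third of its entries are zero. Then $f$ vanishes on a box containing at least a fraction

$$
\exp(-C_p\,r^{1-1/p}\log^6r)
$$

of the cells. For the array (3), no box of zeros contains more than a fraction $\exp\{-r^{1-1/p}/(2p)\}$.

In particular, applying this to $f$ or $1-f$, every binary tensor of rank $r$ is constant on a box of relative size at least $\exp(-r^{1-1/p+o(1)})$.

## 5. DISCUSSION

Nonnegativity makes a low-rank table much simpler than its dimension suggests, and the saving decreases with the number of variables at a definite rate. The results are aimed at a fixed number of variables with many categories, as when each variable is a block of positions in a sequence. They are existence statements and do not supply an efficient algorithm. We have not optimized the logarithms or the dependence on $p$ and $\varepsilon$.

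One case is not settled. If the table itself has rank $r$ and the classes may overlap, Theorems 1 and 2(iii) place the exponent of $r$ between $(1-1/p)/2$ and $1-1/p$. The example in Theorem 2(ii) cannot close this gap, because it is exactly a mixture of $r$ overlapping classes. By the same example, any improvement of the upper exponent must use overlap in an essential way.

## APPENDIX A: PROOF OF THEOREM 1

In this appendix $C$ denotes absolute constants, $0<\delta\le1/2$, and $\Lambda=\log(r/\delta)$. We write $\|\cdot\|_{s,\sigma}$ for the norm of $L_s(\sigma)$. Two standard facts will be used.

**(F1)** A subset of the unit ball of a $D$-dimensional normed space can be split into at most $(5/\delta)^D$ sets of diameter at most $\delta$.

**(F2)** A two-way table $P$ of rank at most $r$, with marginals $P_1$ and $P_2$, satisfies $\sum_{x,y}P(x,y)^2/\{P_1(x)P_2(y)\}\le r$. Indeed, the singular values of $P(x,y)/\{P_1(x)P_2(y)\}^{1/2}$ are at most one.

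Sections A.1–A.3 concern a single variable. Let $\mu$ be a distribution with full support on a finite set, $V$ a space of functions of dimension at most $r$, and $V_+$ the cone of its nonnegative members. Let $\xi(x)$ be the vector of values of an orthonormal basis of $V$ in $L_2(\mu)$, and identify functions with their coefficient vectors. For a distribution $\sigma$, put

$$
A_\sigma=E_\sigma\xi\xi'+r^{-2}I .
$$

Fix $1\le\kappa\le r$.

### A.1 Stable Distributions

Call $\sigma$ *stable* if, for every distribution $\tau\ll\sigma$, the eigenvalues $\lambda_i$ of $A_\sigma^{-1}A_\tau$ satisfy

$$
\sum_i(\lambda_i-1-\log\lambda_i)\le\kappa\,\mathrm{KL}(\tau\|\sigma). \tag{A.1}
$$

Trading the size of a piece against a drop in rank goes back to Nisan and Wigderson (1995). Eldan (2020) relates entropy to a log determinant in a different decomposition of measures.

**Lemma 1**—One can write $\mu=\mu_0+\sum_{c=1}^Nw_c\sigma_c$, where $\mu_0\ge0$ has mass at most $\delta$, the $w_c$ are positive, the $\sigma_c$ are stable, and $\log N\le C\Lambda r/\kappa$.

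*Proof.* Suppose that the part of $\mu$ not yet used is $w\rho$, where $\rho$ is a distribution and $w>\delta$. Let $\sigma$ minimize

$$
\log\det A_\sigma+\kappa\,\mathrm{KL}(\sigma\|\rho).
$$

Since $A_\sigma\succeq r^{-2}I$ and $A_\rho\preceq(\delta^{-1}+r^{-2})I$, comparison with $\rho$ gives $\kappa\,\mathrm{KL}(\sigma\|\rho)\le r\log(1+r^2/\delta)$.

Entropy has infinite slope at the boundary of the simplex, so $\sigma$ has the same support as $\rho$. On that support the first-order condition is

$$
\log(\sigma/\rho)=a-\kappa^{-1}\xi'A_\sigma^{-1}\xi \tag{A.2}
$$

for a constant $a$. Averaging under $\sigma$ gives $a\le\mathrm{KL}(\sigma\|\rho)+r/\kappa\le L$, where $L=(r/\kappa)\{1+\log(1+r^2/\delta)\}$. Hence $\sigma\le e^L\rho$.

For $\tau\ll\sigma$, (A.2) also gives

$$
\mathrm{KL}(\tau\|\rho)-\mathrm{KL}(\sigma\|\rho)=\mathrm{KL}(\tau\|\sigma)-\kappa^{-1}\operatorname{tr}(A_\sigma^{-1}A_\tau-I).
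$$

Minimality of $\sigma$ is therefore exactly (A.1). Remove $we^{-L}\sigma$ from the unused part and repeat. Its mass is at most $\delta$ after $\lceil e^L\log(1/\delta)\rceil$ steps. ∎

### A.2 Entropy of the Nonnegative Cone

For a stable $\sigma$, define

$$
\|\phi\|_*=\|\phi\|_{1,\sigma}+r^{-1/2}\|\phi\|_{2,\mu},\qquad W=\{\phi\in V_+:\|\phi\|_*\le1\}.
$$

The set $W$ is compact and convex, and contains zero.

**Lemma 2**—With $K=C\kappa\log^2r$, every $\phi\in W$ satisfies $\|\phi\|_{2,\sigma}\le\sqrt K$. For every $s>0$, the set $W$ contains an $s$-net in $L_2(\sigma)$ with at most $\exp(K/s^2)$ points.

*Proof.* Give $V$ the Euclidean norm $|\phi|^2=\phi'A_\sigma\phi$, which dominates $\|\phi\|_{2,\sigma}^2$. Eigenvalues and traces below refer to this Euclidean structure. Put $J=\lceil\log_2(16r)\rceil$ and $t_i=2^i/(8\kappa)$ for $0\le i\le J$, so that $2r/\kappa\le t_J\le4r$. Define

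$$
\Gamma(\phi)=t_0^{-1}E_\sigma e^{-t_0\phi}+\sum_{i=1}^Jt_i^{-1}\log E_\sigma e^{-t_i\phi}+\frac{\|\phi\|_{2,\mu}^2}{2r^2}\sum_{i=0}^Jt_i .
$$

For $\phi\in W$, nonnegativity and Jensen's inequality give

$$
e^{-t}\le E_\sigma e^{-t\phi}\le1. \tag{A.3}
$$

Each of the first $J+1$ terms of $\Gamma$ therefore varies by at most one on $W$, and the last lies in $[0,4]$. Thus

$$
\max_W\Gamma-\min_W\Gamma\le J+5. \tag{A.4}
$$

Fix $\phi\in W$ and let $\tau_i\propto e^{-t_i\phi}\sigma$. By (A.3), $\tau_i\le e^{t_i}\sigma$, so $\mathrm{KL}(\tau_i\|\sigma)\le t_i$. Since $\lambda-1-\log\lambda>1/6$ for $\lambda\le1/2$, stability implies that $A_{\tau_i}$ has at most $6\kappa t_i$ eigenvalues below $1/2$. For $i=0$ it has none.

The Hessian $H$ of $\Gamma$ at $\phi$ satisfies

$$
H\succeq t_0e^{-t_0}A_{\tau_0}+\sum_{i=1}^Jt_i\{\operatorname{Cov}_{\tau_i}(\xi)+r^{-2}I\}.
$$

Every term is positive semidefinite, and the matrix in braces differs from $A_{\tau_i}$ by a matrix of rank at most one. Hence all eigenvalues of $H$ are at least $t_0/4$. Moreover, for $i\ge1$, at most $6\kappa t_i+1\le10\kappa t_i$ of them are below $t_i/2$.

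Assign each eigenvalue below $t_J/2$ to the first $i\ge1$ for which it is below $t_i/2$. Its reciprocal is then at most $8/t_i$. The reciprocals of the remaining eigenvalues sum to at most $2r/t_J\le\kappa$. Therefore

$$
\operatorname{tr}H^{-1}\le81\kappa J\quad\text{throughout }W. \tag{A.5}
$$

The lower bound on the eigenvalues gives

$$
\tfrac12\{\Gamma(0)+\Gamma(\phi)\}-\Gamma(\phi/2)\ge t_0|\phi|^2/32 .
$$

By (A.4), $|\phi|^2\le R^2:=256\kappa(J+5)$. This proves the first assertion, and shows that $\{0\}$ is an $s$-net when $s\ge R$.

For $s<R$, let $\mathcal P\subset W$ be a maximal $s$-separated set in the norm $|\cdot|$, with uniform distribution $\gamma_0$. Put $\theta=s^2/(324\kappa J)$, and choose a distribution $\gamma$ on $\mathcal P$ to maximize

$$
\Gamma(E_\gamma\phi)-\theta\,\mathrm{KL}(\gamma\|\gamma_0).
$$

The maximizer has full support, and $\mathrm{KL}(\gamma\|\gamma_0)\le(J+5)/\theta$ by (A.4). Let $S$ be its covariance operator and $H$ the Hessian at its mean.

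The second-order condition along $\gamma(1+th)$, where $E_\gamma h=0$, is

$$
\langle v,Hv\rangle\le\theta E_\gamma h^2,\qquad v=E_\gamma(h\phi).
$$

Taking $h$ to be a centered linear function of $\phi$ gives $SHS\preceq\theta S$. Hence $H^{1/2}SH^{1/2}\preceq\theta I$, and $\operatorname{tr}S\le\theta\operatorname{tr}H^{-1}\le s^2/4$ by (A.5).

Two independent draws from $\gamma$ thus have mean squared distance at most $s^2/2$, so they coincide with probability at least $1/2$. Some point therefore has mass at least $1/2$, which gives $\mathrm{KL}(\gamma\|\gamma_0)\ge\frac12\log|\mathcal P|-\log2$. It follows that

$$
\log|\mathcal P|\le648\kappa J(J+5)/s^2+2\log2\le K/s^2 .\qquad∎
$$

### A.3 Recovery From Sampled Categories

**Lemma 3**—Let $\sigma$ be stable, and let $\hat\sigma$ be the empirical distribution of $M\ge C_0\kappa\Lambda^4/\delta^2$ independent draws from it, where $C_0\ge1$ is a suitable absolute constant. There is a positively homogeneous function $\mathcal E:V_+\to[0,\infty)$, depending on the draws, such that

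$$
\|\phi_1-\phi_2\|_{1,\sigma}\le\|\phi_1-\phi_2\|_{1,\hat\sigma}+\mathcal E(\phi_1)+\mathcal E(\phi_2)\quad\text{for all }\phi_1,\phi_2\in V_+, \tag{A.6}
$$

and $E\,\mathcal E(\phi)\le C\delta\|\phi\|_*$ for each fixed $\phi\in V_+$.

*Proof.* We use chaining with truncation. Put $s_i=2^{-i}\sqrt K$, and let $T\le C\Lambda$ be the first positive index with $s_T\le\delta$. For $u\in W$, let $u_i$ be a nearest point of the $s_i$-net from Lemma 2, with $u_0=0$. The increment $\Delta_i=u_i-u_{i-1}$ has $L_2(\sigma)$ norm at most $3s_i$, and ranges over at most $\exp(2K/s_i^2)$ functions. Define

$$
\tilde u=\sum_{i=1}^T\Delta_i\,1(|\Delta_i|\le Ts_i^2/\delta).
$$

Each truncation costs at most $9\delta/T$ in $L_1(\sigma)$, so $\|u-\tilde u\|_{1,\sigma}\le10\delta$.

Let $z_1,\ldots,z_M$ be the draws and $\epsilon_1,\ldots,\epsilon_M$ independent random signs. For $N$ functions $h$ with $E_\sigma h^2\le v$ and $|h|\le a$, Bernstein's maximal inequality (van der Vaart and Wellner 1996, sec. 2.2) states that

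$$
E\max_h\Big|\frac1M\sum_l\epsilon_lh(z_l)\Big|\le C\Big\{\sqrt{\frac{v\log 2N}{M}}+\frac{a\log 2N}{M}\Big\}.
$$

Apply this at each level. Since $M\ge T^2K/\delta^2$ for large enough $C_0$,

$$
E\sup_{u\in W}\Big|\frac1M\sum_l\epsilon_l\tilde u(z_l)\Big|\le CT\Big(\sqrt{\frac KM}+\frac{TK}{\delta M}\Big)\le C\delta . \tag{A.7}
$$

Let $Z$ be the supremum of $(E_\sigma-E_{\hat\sigma})|a_1\tilde u-a_2\tilde v|$ over $u,v\in W$ and $a_1,a_2\in[0,1]$. Symmetrization and the contraction principle (Ledoux and Talagrand 1991, chap. 4) bound $EZ$ by an absolute multiple of the left side of (A.7).

Set $\mathcal E(0)=0$. For $\phi\ne0$, put $u=\phi/\|\phi\|_*$ and

$$
\mathcal E(\phi)=\|\phi\|_*\big(Z+\|u-\tilde u\|_{1,\sigma}+\|u-\tilde u\|_{1,\hat\sigma}\big).
$$

The triangle inequality gives (A.6). The bound on the expectation follows because $\tilde u$ does not depend on the draws. ∎

### A.4 Separating One Variable

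The next step groups slices by their values on a sample. Grouping similar slices is also the basis of regularity lemmas under bounded VC dimension (Fox, Pach, and Suk 2019).

**Lemma 4**—Let $2\le q\le p$, and let $\pi$ be a nonnegative $q$-way array of mode rank at most $r$. There are a partition into at most $\exp(Cp\Lambda^5\delta^{-2}r^{1-1/p})$ boxes and an array $\tilde\pi$ with

$$
\|\pi-\tilde\pi\|_1\le Cp\delta\|\pi\|_1,
$$

such that on each box $\tilde\pi$ is the product of a nonnegative function of $x_q$ and a nonnegative $(q-1)$-way array of mode rank at most $r$.

*Proof.* We may assume $\|\pi\|_1=1$. Write $x=(x_1,\ldots,x_{q-1})$ and $y=x_q$. Put

$$
M=\lfloor r^{1/p}\rfloor,\qquad\kappa=M\delta^2/(C_0\Lambda^4).
$$

If $\kappa<1$, then $r\le C\Lambda^4\delta^{-2}r^{1-1/p}$. In this case, use (F1) to split the normalized slices $\pi(\cdot,y)$ into at most $(5/\delta)^r$ groups, and replace each by a representative of its group. This proves the lemma, so assume $\kappa\ge1$.

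Let $\mu_j$ be the marginals of $\pi$, and work on their supports. Put $\mu=\bigotimes_{j<q}\mu_j$ and $F_y(x)=\pi(x,y)/\mu(x)$. The fibers of all the $F_y$ in direction $j$ span a space $V_j$ of dimension at most $r$. Apply Lemma 1 to $(\mu_j,V_j)$, obtaining weights $w_{jc}$ and stable distributions $\sigma_{jc}$. For $\mathbf c=(c_1,\ldots,c_{q-1})$, put $w_{\mathbf c}=\prod_jw_{jc_j}$ and $\sigma_{\mathbf c}=\bigotimes_j\sigma_{jc_j}$. Then $\sum_{\mathbf c}w_{\mathbf c}\sigma_{\mathbf c}\le\mu$.

*Sampling a grid.* Fix $\mathbf c$. Draw $M$ points independently from each factor of $\sigma_{\mathbf c}$, and let $\hat\sigma_{\mathbf c}$ be the product of the empirical distributions. Replace the factors of $\sigma_{\mathbf c}$ by their empirical versions one at a time, applying (A.6) to the fibers. For nonnegative arrays $F,G$ with fibers in the spaces $V_j$, this gives

$$
\|F-G\|_{1,\sigma_{\mathbf c}}\le\|F-G\|_{1,\hat\sigma_{\mathbf c}}+\mathcal E_{\mathbf c}(F)+\mathcal E_{\mathbf c}(G). \tag{A.8}
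$$

Here $\mathcal E_{\mathbf c}(F)$ is a sum over $j<q$. Its $j$th term is the error function of Lemma 3, applied to the fibers of $F$ in direction $j$, and averaged over the empirical factors before $j$ and the true factors after $j$.

The samples in different directions are independent. Lemma 3 therefore gives

$$
\begin{aligned}
E\sum_{\mathbf c}w_{\mathbf c}\sum_y\mathcal E_{\mathbf c}(F_y)
&\le C\delta\sum_{j<q}\sum_yE_{\mu_{-j}}\Big\{\|F_y(\cdot,x_{-j})\|_{1,\mu_j}+r^{-1/2}\|F_y(\cdot,x_{-j})\|_{2,\mu_j}\Big\}\\
&\le Cp\delta .
\end{aligned}\tag{A.9}
$$

To justify the last step, fix $j$. The $L_1$ terms sum to one. With $z=(x_{-j},y)$, the $L_2$ norms sum to

$$
\sum_z\pi(z)\,\|\pi(\cdot\mid z)/\mu_j\|_{2,\mu_j}\le\sqrt r,
$$

by the Cauchy–Schwarz inequality and (F2).

*Grouping the slices.* For fixed $\mathbf c$, let $t_y=\|F_y\|_{1,\hat\sigma_{\mathbf c}}$. The grid has at most $M^{q-1}$ points. By (F1), the arrays $F_y/t_y$ with $t_y>0$ fall into at most $(5/\delta)^{M^{q-1}}$ groups of diameter at most $\delta$ in $L_1(\hat\sigma_{\mathbf c})$.

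In each group choose the member $G$ with the smallest value of $\mathcal E_{\mathbf c}$, and put $F_y^{\mathbf c}=t_yG$. The categories with $t_y=0$ form one more group, with $F_y^{\mathbf c}=0$. By (A.8) and homogeneity,

$$
\|F_y-F_y^{\mathbf c}\|_{1,\sigma_{\mathbf c}}\le\delta t_y+2\mathcal E_{\mathbf c}(F_y).
$$

Since $E\sum_{\mathbf c}w_{\mathbf c}\sum_yt_y\le1$, (A.9) shows that the samples can be fixed so that

$$
\sum_{\mathbf c}w_{\mathbf c}\sum_y\|F_y-F_y^{\mathbf c}\|_{1,\sigma_{\mathbf c}}\le Cp\delta . \tag{A.10}
$$

*Forming the boxes.* Independently for each $j<q$ and each category $x_j$, assign the label $c$ with probability $w_{jc}\sigma_{jc}(x_j)/\mu_j(x_j)$, and the label zero with the remaining probability. Categories of marginal probability zero receive label zero. Put $\tilde\pi(x,y)=\mu(x)F_y^{\mathbf c}(x)$ if $x$ has nonzero labels $\mathbf c$, and $\tilde\pi(x,y)=0$ if any label is zero.

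The expectation of $\|\pi-\tilde\pi\|_1$ is at most $p\delta$ plus the left side of (A.10), so some labeling attains the required error. The labels and the groups of $y$ define boxes. On each, $\tilde\pi$ is a nonnegative function of $y$ times the restriction of a fixed slice of $\pi$. The logarithm of the number of boxes is at most

$$
Cp\Lambda r/\kappa+C\Lambda M^{q-1}\le Cp\Lambda^5\delta^{-2}r^{1-1/p}.\qquad∎
$$

To prove Theorem 1, apply Lemma 4 with $q=p$, then to the $(p-1)$-way array on each resulting box, and so on. After $p-1$ steps the approximation is a nonnegative outer product on each of at most $\exp(Cp^2\Lambda^5\delta^{-2}r^{1-1/p})$ boxes. Its error is at most $(1+Cp\delta)^{p-1}-1$. Taking $\delta$ to be a small absolute multiple of $\varepsilon/p^2$ makes this at most $\varepsilon/2$. Normalization at most doubles the error. ∎

## APPENDIX B: PROOF OF COROLLARY 1

Discard categories that are null under $\mu$. If $E_\mu f=0$, then $\pi=\mu$. Otherwise $f\mu/E_\mu f$ is a table of mode rank at most $r$. By Theorem 1, it suffices to show that

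$$
k_\square(\pi,\varepsilon)\le(16pb^2/\varepsilon)^{2p}\;k_\square\Big(\frac{f\mu}{E_\mu f},\frac{\varepsilon}{4b^2}\Big). \tag{B.1}
$$

A partition attaining the last factor gives a nonnegative $\tilde f$, an outer product on each box, with $E_\mu\tilde f=E_\mu f\le b$ and $E_\mu|f-\tilde f|\le\varepsilon/(4b)$. On a box, write $\tilde f=a_0\prod_ja_j(x_j)$, where each $a_j$ has conditional mean one under $\mu$.

Put $\delta=\varepsilon/(8pb^2)$. Round every $a_j$, $j\ge1$, down to a multiple of $\delta$, and call the resulting function $\bar f$. Independence within boxes gives $E_\mu|\tilde f-\bar f|\le pb\delta$.

Let $\bar g=g(\bar f)$, except that $\bar g=0$ where $a_j>1/\delta$ for some $j\ge1$. That event has probability at most $p\delta$. Hence

$$
E_\mu|g(f)-\bar g|\le\varepsilon/(4b)+p(b+1)\delta\le\varepsilon/(2b).
$$

Each box splits into at most $(\delta^{-2}+2)^p$ boxes on which $\bar g$ is constant. Since $E_\mu g(f)\ge1/b$, the table proportional to $\bar g\mu$ is within $\varepsilon$ of $\pi$. This proves (B.1). ∎

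## APPENDIX C: PROOF OF THEOREM 2

Let $\mu=\bigotimes_j\mu_j$ be uniform, and let $f$ be given by (3).

**Lemma 5**—Every product distribution $\Psi=\bigotimes_j\psi^{(j)}$ satisfies

$$
\Psi(f=0)\le e^{-1}+\sum_{j=1}^p\big\{\mathrm{KL}(\psi^{(j)}\|\mu_j)/(2\ell)\big\}^{1/2}.
$$

*Proof.* Reveal the positions in order. Let $a_{jic}$ be the conditional probability that $x_{ji}=c$ given the earlier positions of $x_j$. Let $v_{ji}$ be the total variation distance of this conditional distribution from the uniform one. Given the past, position $i$ is conserved with probability

$$
\lambda_i=\sum_c\prod_ja_{jic}\ge m^{-p}\sum_c\Big\{1-\sum_j(1-ma_{jic})_+\Big\}=\frac1\ell\Big(1-\sum_jv_{ji}\Big).
$$

Thus $\sum_i\lambda_i\ge1-U$, where $U=\ell^{-1}\sum_{i,j}v_{ji}$. Since $(1-\lambda)e^\lambda\le1$, successive conditioning gives $E\{1(f=0)\exp(\sum_i\lambda_i)\}\le1$. Hence $E\{1(f=0)e^{-U}\}\le e^{-1}$, and so $\Psi(f=0)\le e^{-1}+EU$. Pinsker's inequality, Jensen's inequality and the chain rule for relative entropy bound $EU$ by the stated sum. ∎

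Put $L=\ell/(200p^2)-1$ and $\varepsilon_0=1/(250p)$. For a probability vector $\psi$, let $S(\psi)=\{c:\psi_c>e^L/d\}$, which has at most $e^{-L}d$ elements. Call $\psi$ *peaked* if $\psi\{S(\psi)\}>1/(50p)$. Call a class peaked if one of its $p$ vectors is.

**Lemma 6**—Suppose that $\pi(f=0)\ge2/3$ and $E_\mu(\pi/\mu)^2\le3$. Every latent class model $Q$ with $\|Q-\pi\|_1\le\varepsilon_0$ has at least $e^L/(10^6p^2)$ peaked classes.

*Proof.* In a class that is not peaked, condition each vector $\psi$ on the complement of $S(\psi)$. This changes the probability of any event by at most $1/50$. Each conditioned vector has divergence at most $L+1$ from the uniform vector. By Lemma 5, the class gives the event $\{f=0\}$ probability at most $e^{-1}+1/20+1/50<0.44$.

Since $Q(f=0)\ge2/3-\varepsilon_0/2$, the peaked classes have total weight at least $1/5$. Suppose that there are $N$ of them. Choose a peaked vector $\psi^{(j)}$ in each, and let $D$ be the union of the events $\{x_j\in S(\psi^{(j)})\}$. Then $\mu(D)\le Ne^{-L}$ and $Q(D)\ge1/(250p)$. By the Cauchy–Schwarz inequality,

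$$
1/(500p)\le\pi(D)\le(3Ne^{-L})^{1/2},
$$

which proves the lemma. ∎

Under $\mu$, the count $f$ is binomial$(\ell,1/\ell)$. It converges, with all moments, to a Poisson variable of mean one. The quantities in Lemma 6 therefore have the following limits as $m\to\infty$.

| Table | $\pi(f=0)$ | $E_\mu(\pi/\mu)^2$ |
|---|---|---|
| $\pi\propto e^{-f}$ | $e^{-1/e}$ | $\exp\{(1-1/e)^2\}$ |
| $\pi\propto1(f=0)$ | $1$ | $e$ |
| $\pi\propto(2-f)^2$ | $2/e$ | $7/4$ |

In each row the first limit exceeds $2/3$ and the second is below 3. Lemma 6 thus gives the lower bounds in (i) and (iii) at accuracy $\varepsilon_0$.

The first two tables belong to $\mathcal G(r,3)$ because $E_\mu f=1$ and $E_\mu e^{-f}\ge\mu(f=0)\ge1/3$ for $\ell\ge6$. The array $2-f$ is a sum of $r+1$ outer products, so its square is a sum of $(r+1)^2$.

Finally, apply (B.1) to $\pi\propto e^{-f}$ with $b=3$ and $\varepsilon=\varepsilon_0$. This gives (ii) at accuracy $\varepsilon_0/36$, and we take this value as $\varepsilon_p$. ∎

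## APPENDIX D: PROOF OF THEOREM 3

Write $P$ for the prior, and let $R_n(\pi)$ be the likelihood ratio of $\pi$ to $\pi^0$ for the sample. Constants may depend on $p$, $b$, $\varepsilon$ and the prior, but not on $d$, $r$ or $n$.

### D.1 Part (i)

We follow the prior mass and testing method of Ghosal, Ghosh, and van der Vaart (2000). Let $\gamma>0$ be a small constant, to be chosen last.

*Approximation of the likelihood.* There is a product distribution $\mu$ with

$$
E_{\pi^0}(\pi^0/\mu)^{1/p}\le br. \tag{D.1}
$$

For $\pi^0\in\mathcal G(r,b)$ this follows from $\pi^0\le b\mu$. For a table of mode rank at most $r$, take $\mu$ to be the product of its marginals. Then $\pi^0/\mu$ is the product of the $p$ ratios $\pi^0(x_j\mid x_1,\ldots,x_{j-1})/\mu_j(x_j)$. Each has mean at most $r$ by (F2), and the inequality of arithmetic and geometric means gives (D.1).

Take a latent class model $Q_0$ within $\theta$ of $\pi^0$, and put $Q=(1-\theta)Q_0+\theta\mu$. For $y>0$ and $T\ge2$,

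$$
\log_+y\le2(1-1/y)_+\log T+p(y/T)^{1/p}.
$$

Use this with $y=\pi^0/Q$ and $T=(2pbr/\gamma)^p/\theta$. Since $\|Q-\pi^0\|_1\le3\theta$ and $Q\ge\theta\mu$,

$$
E_{\pi^0}\log_+(\pi^0/Q)\le3\theta\log T+\gamma/2\le\gamma \tag{D.2}
$$

when $\theta=c_\gamma/\log r$ with $c_\gamma$ small. By Theorem 1 or Corollary 1, $Q$ can be chosen with $k$ classes, where $\log k\le C_\gamma r^{1-1/p}\log^7r$.

*Prior mass.* A uniform vector on the simplex dominates $1-\gamma$ times a given probability vector with probability $\gamma^{d-1}$.

Let $V_h^0$ be the stick-breaking fractions of the weights of $Q$, and put $s=\gamma/k$. Suppose that

$$
V_h\in[(1-s)V_h^0,\,(1-s)V_h^0+s],\qquad h\le k.
$$

Then each of the first $k$ weights is at least $(1-s)^k\ge1-\gamma$ times the corresponding weight of $Q$. For $\alpha$ in a fixed compact subset of $(0,\infty)$, each interval has probability at least $cs^C$. Hence

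$$
P\{\pi\ge(1-\gamma)^{p+1}Q\}\ge\exp(-C_\gamma dk\log 2k)\ge e^{-n\gamma},
$$

provided that the constant in the lower bound on $n$ is large enough.

By (D.2) and Markov's inequality, the sum of $\log_+(\pi^0/Q)$ over the sample is at most $n\sqrt\gamma$ with probability at least $1-\sqrt\gamma$. On that event, for small $\gamma$,

$$
\int R_n\,dP\ge e^{-2n\sqrt\gamma}. \tag{D.3}
$$

*A sieve.* For an integer $J$, obtain $\bar\pi$ from $\pi$ by replacing every class of weight below $1/J$ with the uniform table. Then $\bar\pi$ has at most $J+1$ classes. Condition on the weights. The squares of the replaced weights sum to at most $1/J$, and $E(\psi_{hc}^{(j)})^2\le2/d^2$. Summing standard deviations over cells gives

$$
E\|\pi-\bar\pi\|_1\le(2^p/J)^{1/2}.
$$

A uniform probability vector is the vector of squared moduli of a uniform unit vector in $\mathbb C^d$. As a function of any one of these unit vectors in a replaced class $h$, the quantity $\|\pi-\bar\pi\|_1$ is $2\nu_h$-Lipschitz. By Lévy's concentration inequality, a centered $a$-Lipschitz function on this sphere is sub-Gaussian with variance parameter $Ca^2/d$. Applying this to successive martingale differences gives, for $J$ above a constant,

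$$
P(\|\pi-\bar\pi\|_1>\varepsilon/8)\le e^{-cdJ}.
$$

*Tests.* The tables within $\varepsilon/8$ of a model with $J+1$ classes can be covered by $\exp(CdJ)$ balls of radius $\varepsilon/4$. Suppose that one such ball contains a table farther than $\varepsilon$ from $\pi^0$. Then the set of cells where its center exceeds $\pi^0$ has probability at least $\varepsilon/4$ greater under every table in the ball than under $\pi^0$. Hoeffding's inequality gives a test with both errors at most $e^{-n\varepsilon^2/32}$.

Take $J=\lfloor c_1n/d\rfloor$, with $c_1$ so small that $CdJ\le n\varepsilon^2/64$. Combining the tests with (D.3) gives

$$
E\Pr(\|\pi-\pi^0\|_1>\varepsilon\mid\mathbf X)\le\sqrt\gamma+e^{-n\varepsilon^2/64}+e^{2n\sqrt\gamma}\big(e^{-n\varepsilon^2/32}+e^{-c_2n}\big).
$$

The constant $c_2>0$ does not depend on $\gamma$. Choose $\gamma$ small, and then choose the constant in the lower bound on $n$ large. ∎

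### D.2 Part (ii)

Use the notation of Appendix C, and put $N=\lceil e^L/(10^6p^2)\rceil\le d$.

If a probability vector is peaked, some set of $s=\lfloor e^{-L}d\rfloor$ categories has mass above $a=1/(50p)$. Under the prior, the mass of a fixed such set is beta$(s,d-s)$. For large $m$, it exceeds $a$ with probability

$$
\Pr\{\text{binomial}(d-1,a)<s\}\le e^{-a(d-1)/8}.
$$

There are at most $\exp\{d(L+1)e^{-L}\}$ such sets. Hence, for large $m$, the classes are peaked independently, each with probability at most $e^{-cd}$.

The expected weight beyond the first $d^4$ classes is

$$
E\{\alpha/(1+\alpha)\}^{d^4}\le\Pr(\alpha>d^2)+e^{-d^4/(1+d^2)}\le Ce^{-cd^2}.
$$

Suppose that this weight is at most $\varepsilon_0/4$ and that $\|\pi-\pi^0\|_1\le\varepsilon_0/2$. Then the normalized mixture of the first $d^4$ classes is within $\varepsilon_0$ of $\pi^0$. By Lemma 6, at least $N$ of these classes are peaked. Therefore

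$$
P(\|\pi-\pi^0\|_1\le\varepsilon_0/2)\le Ce^{-cd^2}+(d^4e^{-cd})^N\le Ce^{-c'dN}.
$$

With prior probability at least $c2^{-pd}$, we have $\nu_1\ge1/2$ and every entry of every $\psi_1^{(j)}$ is at least $1/(2d)$. Since $\pi^0\le e\mu$, this event implies $\pi\ge2^{-p-1}e^{-1}\pi^0$. Thus $\int R_n\,dP\ge e^{-C(n+d)}$ for every sample. Because $ER_n(\pi)\le1$,

$$
E\Pr(\|\pi-\pi^0\|_1\le\varepsilon_0/2\mid\mathbf X)\le\exp\{C(n+d)-c'dN\}.
$$

For large $m$, this is at most $e^{-d}$ whenever $n\le d\exp\{\ell/(400p^2)\}$. ∎

## APPENDIX E: PROOF OF COROLLARY 2

We first prove a reduction step. Let $\mu$ be any product distribution with $0<\rho=E_\mu f\le1$ and $\mu(f=0)\ge1/3$. We claim that there is a product distribution $\tilde\mu$ with

$$
\tilde\mu\le\exp(C_pr^{1-1/p}\log^5r)\,\mu,\qquad E_{\tilde\mu}f\le\rho/10. \tag{E.1}
$$

Apply Theorem 1 to $f\mu/\rho$ with $\varepsilon=0.01$. This gives $k$ boxes and a function $\tilde f$, equal to a nonnegative product $\prod_ja_j(x_j)$ on each box, with $E_\mu|f-\tilde f|\le0.01\rho$. Let $D=\{\tilde f\le1/2\}$. Then $\mu(D)\ge1/3-0.02$. Since $f$ is integer valued, $f\le2|f-\tilde f|$ on $D$, so $E_\mu(f1_D)\le0.02\rho$.

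In each box, order the categories of $x_j$ by $a_j$. Divide their mass into $100p$ equal consecutive parts, splitting the mass of a category when necessary. This expresses $\mu$ as a sum of at most $k(100p)^p$ product measures, indexed by a grid in each box.

If the support of the piece with index $(i_1,\ldots,i_p)$ meets $D$, then the piece with index $(i_1-1,\ldots,i_p-1)$ is supported in $D$. Each diagonal of the grid therefore has at most one piece whose support meets both $D$ and its complement. There are at most $p(100p)^{p-1}$ diagonals in each grid, so these pieces have total mass at most $0.01$.

The pieces supported in $D$ consequently have total mass at least $0.3$. Discarding those of mass below $0.1/\{k(100p)^p\}$ leaves mass at least $0.2$. One remaining piece, normalized, satisfies (E.1).

Start from the uniform distribution. The hypotheses persist after each application of (E.1), because $\tilde\mu(f\ne0)\le E_{\tilde\mu}f\le0.1$. After $O(p\log r)$ applications we obtain a product distribution $\mu^*$, with density at most $\exp(C_pr^{1-1/p}\log^6r)$ relative to the uniform distribution, for which $\rho^*=E_{\mu^*}f\le(2r)^{-p}$.

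We finish by iterating an argument of Gavinsky and Lovett (2014). Keep the categories of $x_p$ whose slices have mean at most $2\rho^*$. They have probability at least $1/2$. Choose at most $r$ of these slices that span all of them. Their sum is a nonnegative integer $(p-1)$-way array, with mode rank at most $r$ and mean at most $2r\rho^*$. Wherever this sum vanishes, so does every retained slice.

After $p$ such steps we reach a nonnegative integer that is at most $(2r)^p\rho^*$. One further application of (E.1) beforehand, if $\rho^*>0$, makes this bound smaller than one, so the integer is zero. The retained categories then form a box of zeros with $\mu^*$-probability at least $2^{-p}$. The bound on the density of $\mu^*$ gives the first assertion.

For the second assertion, apply Lemma 5 to the uniform distribution on a box of zeros of (3). If the box has relative size $\beta$, the $p$ divergences sum to $\log(1/\beta)$. The Cauchy–Schwarz inequality gives

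$$
\log(1/\beta)\ge2\ell(1-e^{-1})^2/p\ge\ell/(2p).\qquad∎
$$
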